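\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\eps{\epsilon}
\def\E{\mathbb E}
\def\cP{{\cal P}}
\def\cE{{\cal E}}
\def\hM{\widehat{M}}
\def\bXi{\overline{\Xi}}
\def\<{\langle}
\def\>{\rangle}
\def\rank{{\rm rank}}
\def\optspace{{\sc OptSpace}}
\def\incopt{{\sc Incremental OptSpace}}

\begin{document}

\title{\incopt: Completion of Incoherent Matrices\\ with a Sample Size Independent of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study \incopt, a greedy algorithm of Keshavan and Oh for matrix completion. It adds one singular pair of the residual at a time, and then runs unregularized gradient descent on the Grassmann manifold. It was proposed for ill-conditioned matrices on empirical grounds. We prove that, if its step size and tolerance are small enough, it recovers any $\mu$-incoherent $n\times n$ matrix of rank $r$ from $C\mu^2r^4n\log^2n$ uniformly random entries, with high probability. This sample size depends neither on the condition number nor on the gaps between singular values, although our bound on the number of iterations does depend on the condition number. Each intermediate output is a nearly optimal approximation of its rank in spectral norm. The guarantee extends to bounded, independent noise, for the singular values that exceed the noise level by a factor of order $r$. The proof rests on a new property of random sampling. There is a Euclidean norm, depending on the sample, that controls individual entries and in which the sampling operator satisfies an inequality of restricted isometry type for all matrices at once. This property takes the place of leave-one-out analysis.
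\end{abstract}

\section{Introduction}

Suppose that a low-rank matrix $M$ is to be reconstructed from a random subset of its entries. The \optspace{} algorithm \cite{KMO10} takes the leading singular vectors of the observed matrix and refines them by gradient descent. Its first step cannot see a singular value that lies below the sampling noise created by the largest one. For this reason Keshavan and Oh \cite{KO09} introduced \incopt, which raises the rank by one, optimizes, and only then looks for the next direction. In their experiments \optspace{} already failed at condition number $5$, while the incremental version succeeded on all but one of the ill-conditioned test cases.

This raises the question of whether the greedy procedure really removes the condition number from the number of entries needed. We show that it does, for every incoherent matrix and without adding any regularization to the algorithm.

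\subsection{Prior and related work}

Let $M$ be $n\times n$, with rank $r$, incoherence $\mu$ and condition number $\kappa$.

Greedy rank increase followed by local optimization has become a standard method \cite{SGS11,TTW14,WLL15,AS21,GA22}. It has also been proposed as a description of gradient flow from a very small initialization \cite{LLL21}. The guarantees in this literature concern the error on the observed entries, or convergence to stationary points, or they assume a restricted isometry or restricted strong convexity condition. Sampling of entries violates these conditions, since it annihilates a matrix supported on one unobserved entry. We know of no earlier exact recovery theorem for \incopt{} or for these variants under sampling of entries.

For other gradient methods, the published sample sizes that we know of grow with $\kappa$. The analysis of \optspace{} in \cite{KMO10} uses a regularized cost and has a factor $\kappa^6$. Ma, Wang, Chi and Chen \cite{MWCC20} showed by a leave-one-out argument that regularization is unnecessary. Chen, Liu and Li \cite{CLL20} obtained the bound $\mu^2r^2\kappa^{14}n\log n$ in this way, and Ma and Fattahi \cite{MF24} treated small initialization, again with a polynomial dependence on $\kappa$. Recently Cai, Lu and You \cite{CLY26} proved that Riemannian gradient descent with a multiscale initialization needs $O(\mu rn\log n\log(n\kappa))$ entries.

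The closest results in spirit concern stagewise algorithms designed to avoid $\kappa$. Hardt and Wootters \cite{HW14} obtained a logarithmic dependence on it. Jain and Netrapalli \cite{JN15} removed it, with $O(\mu^4r^5n\log^3n)$ entries, for a stagewise form of singular value projection. Nuclear norm minimization \cite{CR09} is insensitive to $\kappa$ and is now known to attain the optimal order $\mu rn\log n$ \cite{Har26,YCT26}; see also \cite{Opt27} for a nonconvex method. We do not improve on these optimal sample sizes. Our subject is the greedy gradient algorithm itself.

\subsection{Contributions and outline}

Our first result, Theorem \ref{thm:exact}, is that \incopt{} with a small enough step size and tolerance recovers a $\mu$-incoherent matrix from $C\mu^2r^4n\log^2n$ random entries, whatever its singular values are. It does so at rank exactly $r$, and its output at each smaller rank is nearly optimal in spectral norm. Theorem \ref{thm:noisy} treats bounded perturbations that are small compared with the singular values being recovered.

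The difficulty is to keep the iterates incoherent. Leave-one-out analysis does this by comparing the algorithm with copies that do not see one row or column of the sample, and it needs the copies to stay close. Here they need not. If two singular values are equal, the direction chosen by the greedy step is decided by the sampling noise. Moreover the number of iterations is not bounded in terms of $n$.

Our second result, Theorem \ref{thm:norm}, avoids such comparisons. It constructs one norm, before the algorithm is run, in which the sampling error is controlled for every matrix. The rest of the analysis is deterministic. The construction starts from a moment bound for polynomials indexed by trees. Bounds of this kind are known for powers of a random matrix \cite{EKYY13,JN15}, and tree expansions are familiar from message passing \cite{BLM15}. The new step is to assemble all the trees into one ellipsoid that is stable under entrywise products and under the sampling noise.

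Section \ref{sec:model} sets up the model and Section \ref{sec:alg} describes the algorithm. Section \ref{sec:results} states the results, and the two appendices prove them.

\section{The model definition}\label{sec:model}

Let $n\ge2$ and let $M=U\Sigma V^T$ be the singular value decomposition of a fixed $n\times n$ matrix of rank $r$. Its singular vectors are $u_k,v_k$ and its singular values are $\sigma_1\ge\dots\ge\sigma_r>0$. We put $\sigma_k=0$ for $k>r$ and $\kappa=\sigma_1/\sigma_r$. We assume the incoherence condition of \cite{CR09}: for some $1\le\mu\le n/r$,
\begin{equation}\label{eq:inc}
\text{every row of $U$ and of $V$ has squared norm at most }\mu r/n .
\end{equation}
A rectangular matrix can be padded with zeros. This does not change the algorithm below, and the aspect ratio is then absorbed in $\mu$.

Each position belongs to the set $E$ independently with probability $p$. The operator $\cP_E$ sets the entries outside $E$ to zero, and we observe $E$ and $\cP_E(M+\Xi)$.

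In \emph{exact matrix completion}, $\Xi=0$. In \emph{approximate matrix completion}, the entries of $\Xi$ are independent, independent of $E$, and bounded in absolute value by some $\varsigma>0$. They need not be centered, so $\Xi$ may also be a rounding error or the tail of a matrix of full rank. Let $\bXi=\E\,\Xi$, and let $\ell$ be the largest Euclidean norm of a row or column of $\bXi$. The \emph{noise level} is
\begin{equation}\label{eq:nu}
\nu=\varsigma\sqrt{\frac np}\,\log n+\|\bXi\|_2+\ell\sqrt{\frac n{\mu r}} ,
\end{equation}
with $\nu=\varsigma=0$ in the exact case.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the spectral norm, the Frobenius norm and the largest absolute entry. The Euclidean norm of a vector is $|\cdot|$, and $\circ$ is the entrywise product. The letters $C$ and $c$ denote positive absolute constants.

\section{Algorithm}\label{sec:alg}

For $n\times\rho$ matrices $X,Y$ with orthonormal columns, the cost is
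\[
F(X,Y)=\min_{S\in\mathbb R^{\rho\times\rho}}\ \frac1{2p}\big\|\cP_E(M+\Xi-XSY^T)\big\|_F^2 .
\]
It depends only on the column spaces of $X$ and $Y$. If $S$ is a minimizer and
\[
G=p^{-1}\cP_E(M+\Xi-XSY^T),
\]
the descent direction on the product of Grassmann manifolds is $(GYS^T,\,G^TXS)$. The factor $1/p$ only rescales the step size. Below, ${\rm orth}(A)$ is any orthonormal basis of the column space of $A$.

\begin{center}
\begin{tabular}{rl}
\hline
\multicolumn{2}{l}{{\bf Algorithm 1:} \incopt}\\
\hline
\multicolumn{2}{l}{{\bf Input:} $E$, $\cP_E(M+\Xi)$, step size $\tau$, tolerance $\eta$, iteration limit $k_{\max}$}\\
\multicolumn{2}{l}{{\bf Output:} estimates $\hM^{(1)},\hM^{(2)},\dots$}\\
1: & Let $X,Y$ be empty and $\hM^{(0)}=0$\\
2: & {\bf For} $\rho=1,2,\dots$ {\bf do} (stage $\rho$):\\
3: & \quad Let $(x,y)$ be any top singular pair of $\cP_E(M+\Xi-\hM^{(\rho-1)})$\\
4: & \quad Set $X_0={\rm orth}([X,x])$ and $Y_0={\rm orth}([Y,y])$\\
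5: & \quad {\bf For} $k=0,1,\dots$ {\bf do}:\\
6: & \qquad Compute $S_k$, $G_k$ and $F_k=F(X_k,Y_k)$\\
7: & \qquad Set $X_{k+1}={\rm orth}(X_k+\tau G_kY_kS_k^T)$ and $Y_{k+1}={\rm orth}(Y_k+\tau G_k^TX_kS_k)$\\
8: & \qquad {\bf If} $F_k-F_{k+1}\le\eta F_k$ or $k=k_{\max}$ {\bf then break}\\
9: & \quad Set $(X,Y)=(X_k,Y_k)$ and $\hM^{(\rho)}=X_kS_kY_k^T$\\
\hline
\end{tabular}
\end{center}

This is Algorithm 2 of \cite{KO09}, with the residual in line 3 taken on the observed entries. That algorithm also has a trimming step and a backtracking line search. Neither has any effect under our hypotheses. With high probability no row or column has twice the average degree, and every step passes the Armijo test by Lemma \ref{lem:step}.

\section{Recovery guarantees}\label{sec:results}

Fix $\eps\in(0,1]$. Both guarantees assume
\begin{equation}\label{eq:hyp}
np\ \ge\ C\eps^{-2}\mu^2r^4\log^2n ,\qquad 0<\tau\le\frac{c}{\mu r\sigma_1^2}.
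\end{equation}

\subsection{Exact matrix completion}

\begin{theorem}\label{thm:exact}
Assume \eqref{eq:inc}, \eqref{eq:hyp} and $\Xi=0$. Let $0<\eta\le c\,\tau\sigma_r^2/n^4$ and $k_{\max}=\infty$. Then the following hold with probability at least $1-2n^{-10}$.
\begin{itemize}
\item[(i)] Each stage $\rho<r$ ends after at most $C\eta^{-1}\log(n\kappa)$ iterations, and
\[
\|M-\hM^{(\rho)}\|_2\le(1+\eps)\,\sigma_{\rho+1},\qquad
\|M-\hM^{(\rho)}\|_\infty\le C\,\frac{\mu r}{n}\,\sigma_{\rho+1}.
\]
Throughout this stage, $F_k\ge c\,\sigma_{\rho+1}^2/n^3$.
\item[(ii)] In stage $r$,
\[
\|M-X_kS_kY_k^T\|_2\le Cn^3\sigma_r\,e^{-\eta k/2},
\]
and the stage can end only with $\hM^{(r)}=M$.
\end{itemize}
\end{theorem}

No matrix of rank $\rho$ has spectral error below $\sigma_{\rho+1}$, so (i) is optimal up to the factor $1+\eps$. The rank need not be known. If the run is stopped once $F$ falls below a threshold smaller than $c\sigma_r^2/n^3$, it stops in stage $r$.

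Two limitations should be noted. With the largest admissible $\tau$ and $\eta$, the bound on the number of iterations is polynomial in $n$ and $\kappa$. Also, we do not expect the exponent of $r$ in \eqref{eq:hyp} to be sharp, and we do not prove the linear dependence on $r$ that the simulations of \cite{KO09} suggest for \optspace.

\subsection{Approximate matrix completion}

\begin{theorem}\label{thm:noisy}
Assume \eqref{eq:inc} and \eqref{eq:hyp}, and let $\nu>0$ be given by \eqref{eq:nu}. Let $\rho_*\le r$ satisfy $\sigma_{\rho_*}\ge Cr\nu/\eps$. Take $0<\eta\le c\,\tau\sigma_{\rho_*}^2/n^4$ and a finite $k_{\max}\ge C\eta^{-1}\log(n\sigma_1/\nu)$. Then, with probability at least $1-2n^{-10}$, for every $\rho\le\rho_*$,
\[
\|M-\hM^{(\rho)}\|_2\le(1+\eps)\,\sigma_{\rho+1}+C\nu,\qquad
\|M-\hM^{(\rho)}\|_\infty\le C\,\frac{\mu r}{n}\,(\sigma_{\rho+1}+\nu).
\]
\end{theorem}

Suppose that the noise is centered and that $\rho_*=r$ is admissible. Then the root mean squared error of $\hM^{(r)}$ is at most $C\varsigma\log n\sqrt{r/(np)}$. When $\varsigma$ is comparable to the standard deviation of the noise, this is within a logarithmic factor of the oracle bound of \cite{CP10}, for every $\kappa$.

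\subsection{A norm adapted to the observed set}

Define $\Delta$ by $\Delta_{ij}=p^{-1}{\bf 1}\{(i,j)\in E\}-1$, and put $\Xi_p=p^{-1}\cP_E(\Xi)$. Thus
\[
\Delta\circ Z=p^{-1}\cP_E(Z)-Z
\]
is the error made by sampling a matrix $Z$. For positive definite $P$ and $Q$, write
\[
\|A\|_P=\|P^{-1/2}A\|_2,\qquad \|B\|_Q=\|Q^{-1/2}B\|_2,\qquad \|Z\|_{PQ}=\|P^{-1/2}ZQ^{-1/2}\|_2 .
\]

\begin{theorem}\label{thm:norm}
Assume \eqref{eq:inc} and $p\ge1/n$. Put $\delta_0=C\mu r\log n/\sqrt{np}$ and $\nu_0=C\nu$. With probability at least $1-n^{-10}$ there are positive definite $n\times n$ matrices $P,Q$ with the following properties.
\begin{itemize}
\item[(a)] $UU^T\preceq P$, \ $n^{-1}I\preceq P\preceq49I$, \ and $P_{ii}\le49\mu r/n$ for all $i$.
\item[(b)] For every $n\times n$ matrix $Z$ and every matrix $B$ with $n$ rows,
\[
\|\Delta\circ Z\|_2\le\delta_0\|Z\|_{PQ},\qquad
\|(\Delta\circ Z)B\|_P\le\delta_0\sqrt{\rank(Z)}\,\|Z\|_{PQ}\|B\|_Q .
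\]
\item[(c)] $\|\Xi_p\|_2\le\nu_0$, and $\|\Xi_pB\|_P\le\nu_0\|B\|_Q$ for every $B$.
\end{itemize}
The same statements hold with $P,U,\Delta,\Xi_p$ exchanged for $Q,V,\Delta^T,\Xi_p^T$.
\end{theorem}

By (a), we have $\|U\|_P\le1$, and a bound on the new norms gives incoherence:
\begin{equation}\label{eq:rows}
\text{each row of $A$ has norm at most }7\sqrt{\mu r/n}\,\|A\|_P,\qquad
\|Z\|_\infty\le49\,\frac{\mu r}{n}\|Z\|_{PQ}.
\end{equation}
The first inequality in (b) is a known deterministic bound \cite{BJ14}, restated in the new norm. The second is the main point. It bounds the sampling error in the \emph{same} family of norms that appears on its right-hand side, so it can be iterated any number of times. The matrices $Z$ and $B$ may depend on $E$ in any way.

Theorem \ref{thm:norm} is proved in Appendix \ref{app:norm}, and Theorems \ref{thm:exact} and \ref{thm:noisy} in Appendix \ref{app:alg}.

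\appendix

\section{Proof of Theorem \ref{thm:norm}}\label{app:norm}

We use three standard facts about entrywise products \cite[Chapter 5]{HJ91}.
\begin{itemize}
\item The entrywise product of positive semidefinite matrices is positive semidefinite, and hence monotone in each factor.
\item If $K\succeq0$, then $\|K\circ K'\|_2\le\max_xK_{xx}\,\|K'\|_2$.
\item If the rows of $A$ and $B$ have norms at most $\alpha$ and $\beta$, then $\|\Delta\circ(AB^T)\|_2\le\alpha\beta\|\Delta\|_2$.
\end{itemize}
In the next lemma, matrices are $2n\times2n$ and are divided into four $n\times n$ blocks. A \emph{position} is an entry of the upper right block, identified with its mirror image.

\begin{lemma}\label{lem:kernel}
Let $1\le\Lambda\le n$. Let $K_0\succeq0$ be deterministic and block diagonal, with diagonal entries at most $1$ and $\|K_0\|_2\le\Lambda$. Let $W_1,W_2$ be random symmetric matrices with zero diagonal blocks. Suppose that their entries are centered, bounded by $1$ and of variance at most $1/n$, and that the pairs of entries at distinct positions are independent. Put $L=C\log n$.

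With probability at least $1-n^{-10}$, we have $\|W_1\|_2,\|W_2\|_2\le L$, and there is a block diagonal $K$ such that
\[
I+\frac{K_0}{16}\preceq K\preceq\frac{4\Lambda}3I,\qquad \max_xK_{xx}\le\frac43,\qquad
K\circ K\preceq16K,\qquad W_aKW_a\preceq16L^2K\quad(a=1,2).
\]
\end{lemma}

\begin{proof}
The matrix Bernstein inequality \cite{Tro12} gives
\[
\mathbb P(\|W_a\|_2\ge L)\le4n\exp\big(-L^2/(2+2L/3)\big)\le n^{-10}/4 .
\]

\emph{Step 1: expressions.} Consider the formal expressions built from a symbol $\bullet$, a binary operation $\circ$, and two unary operations $w_1,w_2$. The size $|T|$ of an expression $T$ is its number of symbols. Writing expressions in prefix notation shows that at most $4^s$ of them have size $s$. Define
\[
K_\bullet=K_0,\qquad K_{T\circ T'}=K_T\circ K_{T'},\qquad K_{w_aT}=L^{-2}\,W_aK_TW_a .
\]
Every $K_T$ is positive semidefinite and block diagonal. Let $s_0=\lceil\log n\rceil$. We claim that, with probability at least $1-n^{-10}/2$,
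\begin{equation}\label{eq:diag}
(K_T)_{xx}\le1\qquad\text{for all $x$ and all $T$ with $|T|\le s_0$.}
\end{equation}

\emph{Step 2: proof of \eqref{eq:diag}.} Let $T$ contain $k$ unary symbols. The case $k=0$ is clear, so assume $k\ge1$. Associate with $T$ a rooted tree with $k$ edges. The symbol $\bullet$ is a single vertex, the operation $\circ$ identifies two roots, and $w_a$ attaches a new root by an edge of type $a$. By induction on $T$,
\[
(K_T)_{xy}=L^{-2k}\sum_{f,g}\gamma(f,g)\prod_{\text{edges }uv}(W_{a(uv)})_{f(u)f(v)}\,(W_{a(uv)})_{g(u)g(v)} .
\]
Here $f$ and $g$ label the vertices by indices in $[2n]$, with root labels $x$ and $y$, and adjacent vertices get labels from different halves. The coefficient $\gamma(f,g)$ is a product of entries of $K_0$, so it is deterministic and lies in $[-1,1]$.

It follows that $L^{2kq}(K_T)_{xx}^q$ is a sum over the labelings of a tree with $2kq$ edges and root label $x$. A term has mean zero unless each position that it uses is used at least twice. In that case it uses $j\le kq$ distinct positions, and its mean is at most $n^{-j}$ in absolute value. These positions form a connected graph containing $x$, so at most $j$ labels other than $x$ occur.

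Group such labelings according to which vertices share a label. There are at most $(kq+1)^{2kq}$ groups. The number $j$ is constant on each group, and the group has at most $n^j$ members. Therefore
\[
\E\,(K_T)_{xx}^q\le\Big(\frac{kq+1}{L}\Big)^{2kq}.
\]
Take $q=\lceil10\log n/k\rceil$, so that $10\log n\le kq\le11\log n+1$. If $L\ge e(11\log n+2)$, Markov's inequality gives $\mathbb P((K_T)_{xx}>1)\le n^{-20}$. There are at most $11n^{2.4}$ pairs $(T,x)$, and \eqref{eq:diag} follows.

\emph{Step 3: summation.} Assume \eqref{eq:diag} and $\|W_a\|_2\le L$. By induction, $\|K_T\|_2\le\Lambda$ for every $T$ whose proper subexpressions all have size at most $s_0$. Put
\[
K=I+K_1,\qquad K_1=\sum_{|T|\le s_0}16^{-|T|}K_T .
\]
Since $\sum_{s\ge1}4^s16^{-s}=1/3$, the diagonal entries of $K_1$ are at most $1/3$ and $\|K_1\|_2\le\Lambda/3$. This gives the first two assertions about $K$.

Each of the matrices $K_1\circ K_1$ and $L^{-2}W_aK_1W_a$ has the form $16\sum_T16^{-|T|}K_T$. The sum runs over distinct expressions whose proper subexpressions have size at most $s_0$. The terms with $|T|\le s_0$ add up to at most $16K_1$. The other terms have total spectral norm at most
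\[
16\Lambda\sum_{s>s_0}4^{-s}\le16/3,
\]
because $4^{s_0}\ge n\ge\Lambda$. Hence
\[
K\circ K\preceq\tfrac53I+16K_1+\tfrac{16}3I\preceq16K,\qquad
W_aKW_a\preceq L^2\big(I+16K_1+\tfrac{16}3I\big)\preceq16L^2K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
Apply the lemma with $\Lambda=n/(\mu r)$ and
\[
K_0=\frac\Lambda2\Big(UU^T+\nu^{-2}\bXi\,\bXi^T\Big)\oplus\frac\Lambda2\Big(VV^T+\nu^{-2}\bXi^T\bXi\Big).
\]
Let the upper right blocks of $W_1$ and $W_2$ be $\sqrt{p/n}\,\Delta$ and $\sqrt{p/n}\,(\Xi_p-\bXi)/(2\varsigma)$. In the exact case, omit the terms with $\bXi$ and take $W_2=0$. The hypotheses follow from \eqref{eq:inc}, \eqref{eq:nu} and $np\ge1$.

Define $P\oplus Q=32K/\Lambda$. Then (a) holds. Moreover $\bXi\,\bXi^T\preceq\nu^2P$ and
\begin{equation}\label{eq:closed}
P\circ P\preceq\frac{512}\Lambda P,\qquad Q\circ Q\preceq\frac{512}\Lambda Q,\qquad
\Delta Q\Delta^T\preceq16L^2\,\frac np\,P .
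\end{equation}

To prove (b), write $Z=P^{1/2}\Gamma Q^{1/2}$, so that $\|\Gamma\|_2=\|Z\|_{PQ}$. The rows of $P^{1/2}\Gamma$ and of $Q^{1/2}$ have norms at most $7\Lambda^{-1/2}\|\Gamma\|_2$ and $7\Lambda^{-1/2}$. Together with $\|\Delta\|_2\le L\sqrt{n/p}$, this gives the first inequality.

For the second it suffices to treat a single column $B=Q^{1/2}w$, for which $\|B\|_Q=|w|$. Let $\phi_i$ and $\psi_j$ be the rows of $P^{1/2}$ and $Q^{1/2}$. Then
\[
\big((\Delta\circ Z)B\big)_i=\sum_j\Delta_{ij}\,(\phi_i^T\Gamma\psi_j)(\psi_j^Tw)=\<\Phi_i,\ \Gamma\otimes w\>,
\qquad \Phi_i=\phi_i\otimes\sum_j\Delta_{ij}\,\psi_j\otimes\psi_j .
\]
Let $\Phi$ be the matrix with rows $\Phi_i$. By \eqref{eq:closed},
\[
\Phi\Phi^T=P\circ\big(\Delta(Q\circ Q)\Delta^T\big)\preceq\Big(\frac{512}\Lambda\Big)^2\,16L^2\,\frac np\,P\preceq\delta_0^2P .
\]
Thus $\|\Phi\|_P\le\delta_0$ and $\|(\Delta\circ Z)B\|_P\le\delta_0\|\Gamma\|_F|w|$. Finally $\|\Gamma\|_F\le\sqrt{\rank(Z)}\,\|\Gamma\|_2$.

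For (c), the bounds on $\|W_2\|_2$ and $W_2KW_2$ give both inequalities for $\Xi_p-\bXi$. For the mean we have $\|\bXi\|_2\le\nu$ and $\|\bXi B\|_P\le\nu\|B\|_2\le7\nu\|B\|_Q$. The transposed statements follow in the same way from the other diagonal block.
\end{proof}

\section{Proof of Theorems \ref{thm:exact} and \ref{thm:noisy}}\label{app:alg}

Assume the conclusions of Theorem \ref{thm:norm}, and assume that every row and column has at most $2np$ observed entries. By the Chernoff bound, this event has probability at least $1-2n^{-10}$. Everything below is deterministic.

\subsection{Notation and basic estimates}

We use four absolute constants $a,b,t,h\ge1$, which are fixed after Lemma \ref{lem:add}. In the lemmas, $C$ does not depend on them. Let $\theta=c'\eps$, where $c'$ is sufficiently small in terms of all these constants, and put
\[
\delta=\theta/r,\qquad\lambda=\theta/\sqrt r .
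\]
If the constant in \eqref{eq:hyp} is large enough, then $\delta_0\le\delta$. Since $p\le1$, it also follows that $\delta\ge c'/\sqrt n$. We consider only stages $\rho\le r$ with $\nu_0\le\delta\sigma_\rho$. These include all the stages in the two theorems.

For a left factor $A$, write $A_\perp=(I-UU^T)A$. For a right factor $B$, write $B_\perp=(I-VV^T)B$. Part (a) of Theorem \ref{thm:norm} gives
\[
\|A_\perp\|_P\le8\|A\|_P,\qquad \|A\|_P\le\|A\|_2+\|A_\perp\|_P,\qquad \|A\|_P\le\sqrt n\,\|A\|_2 .
\]
Also $\|AR\|_P\le\|A\|_P\|R\|_2$ and $\|AB^T\|_{PQ}\le\|A\|_P\|B\|_Q$. Each estimate for left factors has a symmetric version for right factors, which we use without comment.

Given $(X,Y)$ with $\rho$ columns and a minimizer $S$, put
\[
\hM=XSY^T,\qquad Z=M-\hM,\qquad N=\Delta\circ Z+\Xi_p,\qquad\text{so that}\quad G=Z+N .
\]
Optimality of $S$ means $X^TGY=0$. Also $(I-UU^T)Z=-X_\perp SY^T$. Therefore
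\begin{equation}\label{eq:S}
S=X^T(M+N)Y,\qquad (GY)_\perp=(NY)_\perp-X_\perp S .
\end{equation}
Since $Z$ has rank at most $2r$, Theorem \ref{thm:norm} gives
\begin{equation}\label{eq:N}
\|N\|_2\le\delta\|Z\|_{PQ}+\nu_0,\qquad \|NB\|_P\le\big(2\lambda\|Z\|_{PQ}+\nu_0\big)\|B\|_Q .
\end{equation}
We have $Z=UU^TZVV^T-X_\perp SY^T-UU^TXSY_\perp^T$. So, if $\|X\|_P,\|Y\|_Q\le2$,
\begin{equation}\label{eq:Z}
\|Z\|_{PQ}\le\|Z\|_2+2\|X_\perp S\|_P+2\|Y_\perp S^T\|_Q .
\end{equation}

Define the true excess $e$ and the empirical excess $\cE$ by
\[
e=\|Z\|_F^2-\sum_{k>\rho}\sigma_k^2,\qquad
\cE=2F(X,Y)-\frac1p\|\cP_E(\Xi)\|_F^2-\sum_{k>\rho}\sigma_k^2 .
\]
Their difference is $\cE-e=\<Z,\Delta\circ Z+2\Xi_p\>$, so
\begin{equation}\label{eq:energy}
|\cE-e|\le2r\|Z\|_2\big(\delta\|Z\|_{PQ}+2\nu_0\big).
\end{equation}
Finally,
\begin{equation}\label{eq:excess}
\sigma_{\rho+1}^2\le\|Z\|_2^2\le\sigma_{\rho+1}^2+e,\qquad \sigma_\rho(X^TMY)^2\ge\sigma_\rho^2-e .
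\end{equation}
The first part follows from Weyl's inequality $\sigma_k(Z)\ge\sigma_{\rho+k}$. The second follows from $\|Z\|_F^2\ge\|M\|_F^2-\|X^TMY\|_F^2$ and $\sigma_k(X^TMY)\le\sigma_k$.

\subsection{An invariant set for gradient descent}

Write $\sigma=\sigma_\rho$. Call a pair $(X,Y)$ with $\rho\ge1$ columns \emph{good} if
\begin{itemize}
\item[{\bf G1.}] $\|X_\perp\|_P\le a\lambda$ and $\|Y_\perp\|_Q\le a\lambda$;
\item[{\bf G2.}] $\|X_\perp X^Tu_k\|_P$ and $\|Y_\perp Y^Tv_k\|_Q$ are at most $b\lambda\sigma/\sigma_k$ whenever $\sigma_k>t\sqrt r\,\sigma$;
\item[{\bf G3.}] $\cE\le h\theta(1+\rho/r)\,\sigma^2$.
\end{itemize}
These conditions depend only on the column spaces. By G1, $\|X\|_P,\|Y\|_Q\le2$. Condition G2 says that the large singular directions are accurate on the scale of the current singular value, and this is what keeps $\kappa$ out of the estimates.

\begin{lemma}\label{lem:good}
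A good pair satisfies
\[
\|Z\|_2,\ \|Z\|_{PQ},\ \|G\|_2\le2\sigma,\qquad e\le Ch\theta\sigma^2,\qquad
\sigma/2\le\sigma_{\min}(S)\le\|S\|_2\le2\sigma_1,
\]
and $\|X_\perp S\|_P,\ \|Y_\perp S^T\|_Q\le2(at+b)\theta\sigma$.
\end{lemma}

\begin{proof}
Split the columns of $X_\perp X^TU\Sigma$ according to whether $\sigma_k\le t\sqrt r\sigma$. Using G1 for the first group and G2 for the second, we get
\[
\|X_\perp X^TM\|_P\le a\lambda\,t\sqrt r\sigma+\sqrt r\,b\lambda\sigma=(at+b)\theta\sigma .
\]
By \eqref{eq:S} and \eqref{eq:N},
\begin{equation}\label{eq:XS}
\|X_\perp S\|_P\le(at+b)\theta\sigma+a\lambda\delta\big(\|Z\|_{PQ}+\sigma\big).
\end{equation}
Insert this in \eqref{eq:Z}. Since $\theta$ is small, $\|Z\|_{PQ}\le1.1\|Z\|_2+0.1\sigma$. Then G3 and \eqref{eq:energy} give
\[
e\le2h\theta\sigma^2+C\theta\big(\|Z\|_2^2+\sigma^2\big).
\]
By \eqref{eq:excess}, $\|Z\|_2^2\le\sigma^2+e$, and so $\|Z\|_2\le1.1\sigma$. It follows that $\|Z\|_{PQ}\le2\sigma$, $e\le Ch\theta\sigma^2$, $\|N\|_2\le3\delta\sigma$ and $\|G\|_2\le2\sigma$. The bounds on the singular values of $S$ now follow from \eqref{eq:S} and \eqref{eq:excess}, and the last assertion from \eqref{eq:XS}.
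\end{proof}

\begin{lemma}\label{lem:step}
Suppose that $a\ge C$, $t\ge C$ and $b\ge Ca$. Let $(X,Y)$ be good, and put $D=GYS^T$ and $D'=G^TXS$. Then the next iterate $(X^+,Y^+)$ is good, and
\[
F(X,Y)-F(X^+,Y^+)\ge\frac\tau2\big(\|D\|_F^2+\|D'\|_F^2\big).
\]
\end{lemma}

\begin{proof}
Since $X^TD=0$, we may take $X^+=(X+\tau D)R$ with $R=(I+\tau^2D^TD)^{-1/2}$. Let $H=(NY)_\perp$ and $\beta=\|H\|_P+\|X_\perp S\|_P$. By \eqref{eq:S}, \eqref{eq:N} and Lemma \ref{lem:good},
\[
D_\perp=(H-X_\perp S)S^T,\qquad \|H\|_P\le C\lambda\sigma,\qquad \beta\le C(at+b)\theta\sigma .
\]
Also $\tau\|S\|_2^2\le1$ by \eqref{eq:hyp}.

\emph{Condition G1.} For a unit vector $w$, consider the row vectors $z=w^TP^{-1/2}X_\perp$ and $g=w^TP^{-1/2}H$. Then
\begin{align*}
|z+\tau(g-zS)S^T|^2&\le|z|^2+2\tau\<g-zS,zS\>+\tau|g-zS|^2\\
&=|z|^2-\tau|zS|^2+\tau|g|^2\\
&\le(1-\tau\sigma^2/4)\,a^2\lambda^2+C\tau\lambda^2\sigma^2 .
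\end{align*}
For $a\ge C$ this is at most $a^2\lambda^2$. Hence $\|X_\perp+\tau D_\perp\|_P\le a\lambda$, and G1 is preserved because $\|R\|_2\le1$.

\emph{Condition G2.} Let $\sigma_k>t\sqrt r\sigma$, and put $\xi=X_\perp X^Tu_k$. We have
\[
R^2=I-\tau^2D^T(I+\tau^2DD^T)^{-1}D .
\]
The new value of $\xi$ is therefore
\begin{align*}
\xi^+={}&\xi+\tau D_\perp X^Tu_k+\tau(X_\perp+\tau D_\perp)D^Tu_k\\
&-\tau^2(X_\perp+\tau D_\perp)D^T(I+\tau^2DD^T)^{-1}D(X+\tau D)^Tu_k .
\end{align*}
The matrix
\[
(X_\perp+\tau D_\perp)D^T=\big(X_\perp S+\tau(H-X_\perp S)S^TS\big)(GY)^T
\]
has $P$-norm at most $C\beta\sigma$, and $\tau\|D\|_2\le C$. So the last two terms in $\xi^+$ have $P$-norm at most $C\tau\beta\sigma$.

For the term $\tau D_\perp X^Tu_k$, use the identities
\[
S^TX^Tu_k=Y^T(\sigma_kv_k-Z^Tu_k),\qquad
X_\perp SY^Tv_k=X_\perp X^T\hM v_k=\sigma_k\xi-X_\perp X^TZv_k .
\]
They give
\[
D_\perp X^Tu_k=-\sigma_k^2\xi+\sigma_k\big(HY^Tv_k+X_\perp X^TZv_k\big)-(H-X_\perp S)Y^TZ^Tu_k .
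\]
Consequently
\[
\|\xi^+\|_P\le(1-\tau\sigma_k^2)\|\xi\|_P+C\tau a\lambda\sigma\sigma_k+C\tau\beta\sigma .
\]
Since $\sigma<\sigma_k/(t\sqrt r)$ and $\theta=\lambda\sqrt r$, we have $\beta\sigma\le C(a+b/t)\lambda\sigma\sigma_k$. Thus
\[
\|\xi^+\|_P\le\frac{\lambda\sigma}{\sigma_k}\Big[(1-\tau\sigma_k^2)\,b+\tau\sigma_k^2\,C\Big(a+\frac bt\Big)\Big].
\]
The bracket is at most $b$ when $t$ and $b/a$ are large enough.

\emph{Descent and condition G3.} The matrix $(X+\tau D)S(Y+\tau D')^T=\hM+J$ is a candidate in the minimization that defines $F(X^+,Y^+)$. Here
\[
J=\tau DS(Y+\tau D')^T+\tau XSD'^T .
\]
So
\[
F(X^+,Y^+)\le F(X,Y)-\<G,J\>+\frac1{2p}\|\cP_E(J)\|_F^2 .
\]
Put $d^2=\|D\|_F^2+\|D'\|_F^2$. The linear term satisfies
\[
\<G,J\>=\tau d^2+\tau^2\<G,DSD'^T\>\ge\tau d^2-C\tau^2\sigma_1^2d^2 .
\]
By \eqref{eq:rows} and the bound on the degrees, any $A,B$ satisfy
\[
p^{-1}\|\cP_E(AB^T)\|_F^2\le C\mu r\|A\|_F^2\|B\|_Q^2 ,
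\]
and symmetrically. The argument for G1 shows that $\|Y+\tau D'\|_Q\le C$. Hence
\[
p^{-1}\|\cP_E(J)\|_F^2\le C\mu r\tau^2\sigma_1^2d^2 .
\]
By \eqref{eq:hyp}, $F$ decreases by at least $\tau d^2/2$. In particular G3 is preserved.
\end{proof}

\subsection{Passing to the next rank}

Call a pair \emph{settled} if
\[
\sqrt n\,\big(\|GY\|_2+\|G^TX\|_2\big)\le\omega,\qquad\text{where }\ \omega=\delta\|Z\|_2+\nu_0 .
\]
At a settled pair, the estimates improve from the scale $\sigma_\rho$ to the scale $\sigma_{\rho+1}+\nu_0$, however much smaller that is.

\begin{lemma}\label{lem:settled}
A pair that is good and settled satisfies
\begin{gather}
\|Z\|_{PQ}\le C(\|Z\|_2+\nu_0),\quad \|N\|_2\le C\omega,\quad
\|X_\perp S\|_P+\|Y_\perp S^T\|_Q\le C(\lambda\|Z\|_2+\nu_0),\label{eq:set1}\\
\|Z\|_2\le(1+Ch\theta)\sigma_{\rho+1}+C\nu_0 .\label{eq:set2}
\end{gather}
Moreover, at least one of the following holds:
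\[
{\rm(A)}\quad\sigma_k(Z)\le\sigma_{\rho+k}+C\omega\ \text{ for all }k;\qquad\qquad
{\rm(B)}\quad\|G\|_2\ge(1-C\delta)\,\sigma_\rho .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:S} and \eqref{eq:N},
\[
\|X_\perp S\|_P\le8\|NY\|_P+8\sqrt n\|GY\|_2\le C(\lambda\|Z\|_{PQ}+\omega).
\]
Inserting this in \eqref{eq:Z} and using \eqref{eq:N} again proves \eqref{eq:set1}.

Let $G'=(I-XX^T)G(I-YY^T)$ and $N'=N+G'-G$. Then $\|G'-G\|_2\le\omega$, so $\|N'\|_2\le C\omega$. Also
\[
M+N'=\hM+G',\qquad Z=G'-N' .
\]
The matrices $\hM$ and $G'$ have orthogonal column spaces and orthogonal row spaces. Hence the nonzero singular values of $M+N'$ are those of $S$ together with those of $G'$.

If $\|G'\|_2\le\sigma_{\min}(S)$, then $\sigma_k(G')=\sigma_{\rho+k}(M+N')$, and Weyl's inequality gives (A). Otherwise at most $\rho-1$ singular values of $M+N'$ exceed $\|G'\|_2$. Then
\[
\|G\|_2\ge\|G'\|_2\ge\sigma_\rho(M+N')\ge\sigma_\rho-C\omega .
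\]
This is (B), because $\omega\le3\delta\sigma_\rho$.

In case (A), inequality \eqref{eq:set2} follows by taking $k=1$. In case (B), $\|Z\|_2\ge\|G\|_2-\|N\|_2\ge\sigma_\rho/2$. Then \eqref{eq:excess} and Lemma \ref{lem:good} give $\|Z\|_2^2\le\sigma_{\rho+1}^2+Ch\theta\|Z\|_2^2$, and \eqref{eq:set2} follows again.
\end{proof}

For the empty pair, with $\rho=0$, we have $Z=M$ and $\|M\|_{PQ}\le\sigma_1$. So \eqref{eq:set1}, \eqref{eq:set2} and (A) hold for it as well.

\begin{lemma}\label{lem:add}
Suppose that $a,b,h\ge C$. Let $\rho<r$ and $\nu_0\le\delta\sigma_{\rho+1}$. Let $(X,Y)$ be either empty, or good and settled. Then lines 3 and 4 of Algorithm 1 produce a good pair with $\rho+1$ columns.
\end{lemma}

\begin{proof}
Write $\sigma'=\sigma_{\rho+1}$ and $\gamma=\|G\|_2$. By \eqref{eq:excess} and \eqref{eq:set2}, $\sigma'\le\|Z\|_2\le2\sigma'$. So $\omega\le3\delta\sigma'$, and \eqref{eq:set1} gives
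\[
\|Z\|_{PQ}\le C\sigma',\qquad\|X_\perp S\|_P\le C\lambda\sigma',\qquad\gamma\ge(1-C\delta)\sigma' .
\]
Since $\sigma_{\min}(S)\ge\sigma_\rho/2\ge\sigma'/2$, we also have $\|X_\perp\|_P\le C\lambda$.

\emph{The new direction.} From $\gamma x=Gy$ we get $\gamma x_\perp=(Ny)_\perp-X_\perp SY^Ty$. By \eqref{eq:N},
\[
\|x_\perp\|_P\le C\lambda\big(1+\|y_\perp\|_Q\big).
\]
Adding the symmetric inequality shows that $\|x_\perp\|_P+\|y_\perp\|_Q\le C\lambda$.

Next, $|X^Tx|\le\|G^TX\|_2/\gamma\le C\delta$. So $(I-XX^T)x$ has norm at least $1/2$, and its normalization $\tilde x$ satisfies $\|\tilde x_\perp\|_P\le C\lambda$. The new basis $X^+=[X,\tilde x]$ therefore satisfies G1.

\emph{Condition G2.} Since $\tilde x^T\hM=0$,
\[
X^+_\perp(X^+)^TM=X_\perp SY^T+X_\perp X^TZ+\tilde x_\perp\tilde x^TZ .
\]
This matrix has $P$-norm at most $C\lambda\sigma'$. Applying it to $v_k$ gives G2.

\emph{Condition G3.} The matrix $\hM+\gamma xy^T$ is a candidate for the new pair. We have $\<G,xy^T\>=\gamma$ and
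\[
\<xy^T,\Delta\circ xy^T\>\le\delta\|x\|_P\|y\|_Q\le4\delta .
\]
Hence the empirical excess of the new pair, at rank $\rho+1$, satisfies
\[
\cE^+\le\cE+\sigma'^2-(1-4\delta)\gamma^2 .
\]
In case (A), summing over the at most $2r$ nonzero singular values of $Z$ gives $e\le C\theta\sigma'^2$. By \eqref{eq:energy}, $\cE\le C\theta\sigma'^2$. So $\cE^+\le C\theta\sigma'^2$, which implies G3.

In case (B), put $h_\rho=h\theta(1+\rho/r)$. Then
\[
\cE^+\le(h_\rho+C\delta-1)\,\sigma_\rho^2+\sigma'^2\le(h_\rho+C\delta)\,\sigma'^2\le h_{\rho+1}\sigma'^2 .
\]
The second inequality holds because $h_\rho+C\delta<1$ and $\sigma_\rho\ge\sigma'$. The third holds because $h_{\rho+1}-h_\rho=h\delta$.
\end{proof}

We now fix $a,t,h$, and then $b$, as Lemmas \ref{lem:step} and \ref{lem:add} require. We then choose $c'$ small enough for all the estimates above, and so that $Ch\theta\le\eps$ in \eqref{eq:set2}. From here on, $C$ and $c$ may depend on these choices.

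\subsection{Conclusion}

We first show that a good iterate which meets the test $F_k-F_{k+1}\le\eta F_k$ is settled. By Lemmas \ref{lem:good} and \ref{lem:step},
\[
F_k-F_{k+1}\ge\frac{\tau\sigma_\rho^2}{16}\big(\|GY\|_2+\|G^TX\|_2\big)^2 .
\]
On the other hand, $p\ge1/n$ gives
\begin{equation}\label{eq:F}
F_k\le p^{-1}\big(\|Z\|_F^2+\varsigma^2n^2\big)\le Cn^2\big(\|Z\|_2+\nu_0\big)^2,\qquad \|G\|_2^2\le2F_k/p\le2nF_k .
\end{equation}
So the test implies
\[
n\big(\|GY\|_2+\|G^TX\|_2\big)^2\le\frac{C\eta n^3}{\tau\sigma_\rho^2}\big(\|Z\|_2+\nu_0\big)^2\le\omega^2 .
\]
The last step uses $\eta\le c\tau\sigma_\rho^2/n^4$ and $\delta\ge c'/\sqrt n$.

Now suppose that stage $\rho$ starts from a good pair. All its iterates are good by Lemma \ref{lem:step}. As long as the test has failed at the earlier iterates, \eqref{eq:F} gives
\begin{equation}\label{eq:decay}
F_k\le e^{-\eta k}F_0\le Cn^2\sigma_\rho^2\,e^{-\eta k}.
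\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
Suppose that a stage starts from a good pair and reaches $k_{\max}$. Then \eqref{eq:F} and \eqref{eq:decay} give $2\sqrt n\|G\|_2\le\nu_0$, so its last iterate is settled. Thus a stage that starts from a good pair always ends at a good and settled one. By Lemma \ref{lem:add} and induction, this applies to every stage $\rho\le\rho_*$. The spectral bound is \eqref{eq:set2}. The entrywise bound follows from \eqref{eq:rows}, \eqref{eq:set1} and \eqref{eq:set2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Here $\nu_0=0$. Every good pair satisfies $\delta\|Z\|_2\le2\sqrt n\|G\|_2$. Otherwise it would be settled, and \eqref{eq:set1} would give $\|G\|_2\ge\|Z\|_2/2$, a contradiction. With \eqref{eq:F} and $\delta\ge c'/\sqrt n$, we obtain
\begin{equation}\label{eq:ZF}
\sigma_{\rho+1}^2\le\|Z\|_2^2\le Cn^3F(X,Y).
\end{equation}

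Let stage $\rho<r$ start from a good pair. Comparing \eqref{eq:decay} with \eqref{eq:ZF} shows that it ends within $C\eta^{-1}\log(n\kappa)$ iterations. Its last iterate is good and settled. By Lemma \ref{lem:add} and induction, every stage $\rho\le r$ starts from a good pair. The bounds in (i) follow from \eqref{eq:rows}, \eqref{eq:set1}, \eqref{eq:set2} and \eqref{eq:ZF}.

In stage $r$, the inequalities \eqref{eq:decay} and \eqref{eq:ZF} give the rate in (ii). If this stage ends, its last iterate is settled, and \eqref{eq:set2} with $\sigma_{r+1}=0$ gives $Z=0$.
\end{proof}

\end{document}
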